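# What Spike Trains Identify under Heterogeneous Backgrounds: Coupling Modulo the Wiener Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence between spike trains may come from interaction or from a fluctuating common background. We determine exactly when the two can be told apart in the exponential-link Hawkes model with an absolute refractory period. The background is exogenous and bounded, and is otherwise arbitrary. Two families of impact functions can generate the same law if and only if their pair potentials differ by functions with integrable Fourier transform. In particular, every network with Lipschitz impact functions, whatever their signs and strengths, has exactly the law of an uncoupled network. For piecewise Lipschitz impact functions, the jumps of the pair potentials are identified and nothing else is. For two neurons with backgrounds of small amplitude $r$, we also find the minimax detection boundary for every kernel shape and recording length $T$, and give a test that attains it. The smallest detectable amplitude has order $\max(r^2,T^{-1/2})$ for a smooth kernel. For a square window it is smaller by the factor $\log(2+Tr^4)$.

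## 1 Introduction

Two neurons may fire together because one drives the other, or because both follow the same unobserved input. Separating these explanations has been a goal of spike train analysis since Perkel et al. (1967). The usual model is a nonlinear Hawkes process, also called a point process GLM, whose impact functions represent the interactions (Truccolo et al., 2005). Retinal recordings have been described well both by such coupling (Pillow et al., 2008) and by common noise (Vidne et al., 2012).

Chen et al. (2023) showed that ignoring the background biases the fitted impact function in proportion to the covariance between the backgrounds. They proposed a correction based on smoothing the source train. In their simulations it succeeds even when a shared background is faster than the interaction, a regime that jitter methods exclude by assumption. This raises a question about all methods: if no separation of timescales is assumed, which features of the impact functions do the spike trains determine?

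We answer this question for neurons with an absolute refractory period. Refractoriness matters because a fast background normally reveals itself through an excess of closely spaced spikes within each train, and a refractory neuron cannot produce such spikes. The contributions are as follows.

- **The identified set.** In a network of any size, with excitation, inhibition, loops and self-history, the pair potentials are identified exactly modulo the Wiener algebra (Theorem 1). The equivalence concerns the entire law on the whole time axis, and it preserves stationarity.
- **The detection boundary.** For two neurons, one explicit norm of the impact function determines, up to constants, whether it can be detected. A weighted cross-correlogram attains the boundary (Theorem 2).
- **Other links and smooth backgrounds.** A smooth network with any positive smooth link has the law of an uncoupled network whose background is positive and has any prescribed number of bounded derivatives (Theorem 3).

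## 2 Related Work

**Hawkes processes.** The closest results concern linear models without refractoriness. Jung and Lee (2026) construct Hawkes and common-signal models with equal means and spectra, and separate them by third-order cumulants. Petrillo (2026) proves that a univariate stationary linear Hawkes process with constant baseline and a nonzero continuous kernel is a Cox process exactly when the kernel is exponential. Equality of laws is therefore exceptional in that setting, whereas here it holds for all smooth networks. Mossel and Sridhar (2026) recover the graph under smooth time-varying baselines by using the jump of the kernels at lag zero.

**Common input and conditional inference.** Parametric models of latent input were developed by Kulkarni and Paninski (2007). Jitter methods (Amarasingham et al., 2012) and the causal framework of Saccomano et al. (2024) assume separated timescales. The latter paper also gives examples with equal cross-correlograms and different synaptic effects. Amarasingham et al. (2015) discuss the nonidentifiability of unrestricted firing rates. An unbounded background could simply dictate every spike, so boundedness is what gives our question content.

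**Tools.** Lemma A.3 uses the auxiliary-field idea of Hirsch (1983) and Edwards and Sokal (1988), with a tensor norm of the kind studied by Varopoulos (1967). Lemma A.5(a) is Percus's (1976) solution of hard rods in an external field. We do not know an earlier statement of the duality in Lemma A.4. The norm in Theorem 2 is a Peetre $K$-functional (Bergh and Löfström, 1976), used in the spirit of Donoho (1994). Our weight function interpolates between the matched filter and the phase transform (Knapp and Carter, 1976). Windows containing exactly two events are also used by Petrillo (2026).

## 3 Analysis and Methods

### 3.1 Basic Concepts

A spike is a point $x=(s,i)$ of $\mathbb R\times\{1,\dots,d\}$. An integral over spikes includes a sum over neurons. For a configuration $N$, write $N(\psi)=\sum_{x\in N}\psi(x)$ and $w^N=\prod_{x\in N}w(x)$.

The *Wiener algebra* $A$ consists of the functions $a(u)=\int\hat a(\omega)e^{i\omega u}d\omega$ with $\|a\|_A:=\|\hat a\|_1<\infty$. We use three standard facts (Rudin, 1962).

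- **(W1)** $A$ is a Banach algebra of continuous functions, and $\|a\|_\infty\le\|a\|_A\le C(\|a\|_2+\|a'\|_2)$.
- **(W2)** The function $u\mapsto\int\alpha(s)\beta(s+u)ds$ has $A$-norm at most $\|\alpha\|_2\|\beta\|_2$.
- **(W3)** (Wiener–Lévy.) If $a\in A$ is positive on a compact set, then $\log a$ agrees on that set with an element of $A$.

### 3.2 Heterogeneous Event Dynamics

Fix a refractory period $\tau>0$ and a memory length $L\ge\tau$. The impact functions $h_{i\to j}$ are bounded real Borel functions that vanish outside $(0,L]$. The intensity is

$$\lambda_j(t)=g_j(t)\,\mathbf 1\{N_j[t-\tau,t)=0\}\exp\Big(\sum_{i=1}^d\int h_{i\to j}(t-s)\,dN_i(s)\Big).\tag{1}$$

For a bounded background $g\ge0$, this defines a unique law $P_{h,g}$ on the whole line (Appendix A.1). A random background is drawn first, from a law $\Pi$, and the spike trains then have law $P_{h,\Pi}=\int P_{h,g}\,\Pi(dg)$. We call $\Pi$ *bounded* if $g\le M$ almost surely for some constant $M$. Any dependence across time and neurons is allowed.

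The *pair potential* is
$$k_{ij}(u)=h_{i\to j}(u)+h_{j\to i}(-u).$$
The possible lags form the set $D_{ij}=\mathbb R$ for $i\ne j$, and $D_{jj}=\{|u|>\tau\}$. Write $h\sim h'$ if each $k_{ij}-k'_{ij}$ agrees almost everywhere on $D_{ij}$ with an element of $A$.

**Theorem 1.** *Let $\Pi$ be concentrated on $\{1/M\le g\le M\}$ for some $M$. There is a bounded $\Pi'$ with*
$$P_{h',\Pi'}=P_{h,\Pi}$$
*if and only if $h'\sim h$. If $\Pi$ is stationary, $\Pi'$ can be taken stationary. If $h'=0$, the new background can also be taken bounded away from zero.*

The true background may be constant, and the impact functions need not be small. By (W1), a compactly supported piecewise Lipschitz function belongs to $A$ exactly when it has no jumps. This gives the following.

**Corollary.** *Among piecewise Lipschitz impact functions, the law of the spike trains determines the locations and sizes of the jumps of each $k_{ij}$ in $D_{ij}$, and nothing else.*

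### 3.3 Representative Model

A known bound on the background fluctuations restores some information. Take two neurons, with $h_{1\to2}=h$, $\|h\|_\infty\le H$, and all other impact functions zero. The process starts empty at time $0$ and is observed on $[0,T]$. The backgrounds satisfy
$$g_j=\nu_je^{f_j},\qquad\|f_j\|_\infty\le r,\tag{2}$$
where $\nu_1,\nu_2>0$ are given. The minimax risk of detecting $h$ is
$$\mathcal R=\inf_{\text{tests}}\Big\{\sup_gP_{0,g}(\text{reject})+\sup_gP_{h,g}(\text{accept})\Big\},$$
with suprema over (2). Allowing random backgrounds does not change them. For real $b\in L^2$, define
$$\rho_{T,r}(b)=\inf_{a\in A}\Big\{r^{-2}\|a\|_A+\sqrt T\,\|b-a\|_2\Big\}.$$
The infimum may be taken over real $a$.

**Theorem 2.** *There are $r_0,C>0$, depending only on $\tau,L,H,\nu_1,\nu_2$, such that for all $0<r\le r_0$, all $T>0$ and all such $h$,*
$$1-C\rho_{T,r}(h)\ \le\ \mathcal R\ \le\ C\rho_{T,r}(h)^{-2}.$$

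Thus an interaction is undetectable precisely when it is the sum of a part that the background can reproduce and a part below the sampling noise.

### 3.4 Proposed Test

Let $S=[3L,T-3L]$. Call the spikes $(s,1)$ and $(s+u,2)$ an *isolated pair* if $s\in S$, $|u|\le2L$, and no other spike lies in $[s-3L,s+3L]$. The statistic is
$$Z=\frac1{|S|}\sum_{\text{isolated pairs}}\varphi(u).$$
To define the weight, put
$$\gamma(u)=\nu_2\int_u^{u+\tau}(e^{h(v)}-1)\,dv,\qquad\Delta=e^{h+\gamma}-1,\qquad\hat\varphi_0=\frac1{2\pi r^2}\,\frac{\hat\Delta}{\max(|\hat\Delta|,\xi)}.\tag{3}$$
Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-L,L]$ and supported in $[-2L,2L]$. Set
$$\varphi=\chi\varphi_0-\langle\varphi_0,\chi\rangle L^{-1}\mathbf 1_{(L,2L]}.$$
The test rejects when $Z$ exceeds a fixed multiple of $\langle\varphi,\Delta\rangle$. Appendix B.3 specifies this multiple and the clipping level $\xi$.

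### 3.5 Other Link Functions

**Theorem 3.** *Consider the intensity*
$$\lambda_j(t)=\mathbf 1\{N_j[t-\tau,t)=0\}\,F\Big(f_j(t)+\sum_i\int h_{i\to j}(t-s)\,dN_i(s)\Big).$$
*Suppose that $F:\mathbb R\to(0,\infty)$ and the $h_{i\to j}$ are $C^\infty$ on $\mathbb R$. Suppose that the exogenous input $f$ and each of its derivatives are bounded by deterministic constants. For every integer $b$, the law of $N$ equals $P_{0,\Pi'}$ for some $\Pi'$ under which $\log g$ and its first $b$ derivatives are bounded by a deterministic constant. If $f$ is stationary, $\Pi'$ can be taken stationary.*

This includes the additive link when its argument stays bounded away from zero, since $F$ can be modified outside the range that is used.

## 4 Examples

**Smooth kernels.** Let $h=\theta h_0$, with $0\ne h_0\in A$ fixed. By (10) below, the detection boundary is
$$|\theta|\asymp\max(r^2,T^{-1/2}).$$
The floor $r^2$ has the order of the largest possible covariance between the backgrounds. Chen et al. (2023) found this covariance in the bias of one estimator. Here it limits every procedure. Their successful simulations with fast backgrounds do not conflict with this, since they use identical backgrounds and no refractory period.

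**The square window.** Let $h_0=\mathbf 1_{(0,\sigma]}$, the kernel of Chen et al., and put $\Omega=\max(1,Tr^4)$. Then
$$\int_{-\Omega}^\Omega|\hat h_0|\asymp\log(2+\Omega),\qquad\int_{|\omega|>\Omega}|\hat h_0|^2\le C/\Omega.$$
The first integral is at most $\|a\|_A+\sqrt\Omega\,\|h_0-a\|_2$ for every $a$, which bounds $\rho_{T,r}(h_0)$ below. For a matching upper bound, take $\hat a=\hat h_0\mathbf 1_{[-\Omega,\Omega]}$ if $Tr^4\ge1$, and $a=0$ otherwise. The boundary is therefore
$$|\theta|\asymp\frac{\max(r^2,T^{-1/2})}{\log(2+Tr^4)}.$$
For fixed $r$, it decreases only as $1/\log T$.

**Direction.** Excitation $h_{1\to2}(u)=1-u/L$ and inhibition $h'_{2\to1}(u)=-(1-u/L)$, both on $(0,L]$, are equivalent. Their pair potentials differ by $(1-|u|/L)_+\in A$. A jump at a positive lag does identify a directed connection.

**A continuous kernel that cannot be explained away.** For $a\in A$, the integrals $\int_\varepsilon^{1}(a(u)-a(-u))\,du/u$ are bounded as $\varepsilon\downarrow0$, because the sine integral is bounded. A one-way kernel equal to $1/\log(1/u)$ for small $u>0$ violates this. It is not equivalent to zero.

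## 5 Conclusion

With a refractory period and an unknown bounded background, spike trains determine coupling exactly modulo the Wiener algebra. Any conclusion about the remaining part of an impact function, including its sign or its existence, needs a further assumption on the background.

The results have limits. Our constants deteriorate as $L/\tau$ grows and are not optimized. When $h'\ne0$, the background constructed in Theorem 1 may vanish on intervals. Theorem 2 covers two neurons, a specified alternative and small $r$.

# Supplementary Material

Appendix A develops the constructions, and Appendix B proves the theorems. Positive constants $c,C$ may change from line to line.

## A Constructions

### A.1 Likelihood and forgetting

A configuration is *admissible* if spikes of the same neuron are more than $\tau$ apart. For $x=(s,i)$ and $y=(t,j)$, put $\kappa(x,y)=0$ if $i=j$ and $0<t-s\le\tau$. Otherwise put $\kappa(x,y)=e^{h_{i\to j}(t-s)}$. Define
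$$R_N(y)=\prod_{x\in N}\kappa(x,y),\qquad W_h(N)=\prod_{x,y\in N}\kappa(x,y).$$
For compactly supported $g$, the usual point process likelihood is
$$p_{h,g}(N)=g^N\,W_h(N)\exp\Big(-\int gR_N\Big).\tag{4}$$
It is a probability density with respect to $dN=\sum_ndx_1\cdots dx_n/n!$.

On admissible configurations the intensity is bounded. We can therefore construct the process by thinning a homogeneous Poisson process (Brémaud and Massoulié, 1996). An interval of length $L$ without Poisson points, called a *gap*, erases the past. Gaps occur arbitrarily far to the left, which gives existence and uniqueness on $\mathbb R$.

**Lemma A.1.** *Run two processes with impact $h$ and backgrounds $g,g'\le M$ on the same Poisson points, from any admissible histories at time $t_0$. For $t\ge t_0$ and fixed $\ell$, they differ on $[t,t+\ell]$ with probability at most*
$$C\Big(e^{-c(t-t_0)}+\sup_{[t_0,t+\ell]}|g-g'|\Big).$$

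*Proof.* Divide the time before $t$ into blocks of length $L$. The last empty block begins before $t_0$ with probability at most $Ce^{-c(t-t_0)}$. The expected number of Poisson points between that block and $t+\ell$ is bounded. Given their times, each causes the first subsequent disagreement with probability at most $C\sup|g-g'|$. ∎

An event is *local* if it depends on a bounded time window.

**Lemma A.2.** *Fix $h'$ and $M'$. Let $\mathcal G$ be the set of backgrounds $0\le g\le M'$, possibly with a given positive lower bound and given bounds on finitely many weak derivatives. Put $\mathcal P=\{P_{h',\Pi'}:\Pi'(\mathcal G)=1\}$.*

*(a) Suppose that $P_{h',\Pi_n}\to P$ on local events. Suppose that under $\Pi_n$ we have $0\le g\le M'$, and that the additional bounds hold on an interval increasing to $\mathbb R$. Then $P\in\mathcal P$.*

*(b) Mixtures of elements of $\mathcal P$ belong to $\mathcal P$.*

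*(c) Every stationary $P\in\mathcal P$ is represented by a stationary $\Pi'$.*

*Proof.* The set $\{0\le g\le M'\}$ is compact and metrizable in the weak-\* topology of $L^\infty$. We claim that $g\mapsto P_{h',g}(E)$ is continuous for each local event $E$.

By Lemma A.1, we may restrict $g$ to a fixed bounded interval, with uniformly small error. The number of spikes is then bounded. If $g_n\to g$ weak-\*, their tensor powers converge weak-\*, and the exponential in (4) converges pointwise and boundedly. The claim follows.

For (a), take a weak limit point of $\Pi_n$. The additional bounds on any fixed interval define a closed set, so they pass to the limit.

The claim also shows that $\mathcal P$ is compact and convex for pointwise convergence on local events. No continuous linear functional can strictly separate a mixture of its elements from $\mathcal P$. The Hahn–Banach theorem gives (b).

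For (c), every shift of $\Pi'$ represents $P$. Average the shifts over $[0,n]$ and take a limit point. ∎

### A.2 Replacing interactions by random fields

In this subsection, identities are required only on admissible configurations. Families over which we integrate are jointly measurable.

A *monomial* is a function $\sigma\prod_{a=1}^pN(\psi_a)$, with $\sigma=\pm1$, $p\ge0$ and $|\psi_a|\le1/2$. The real functions $\psi_a$ must be carried by disjoint sets $I_a\times\{j_a\}$, where each $I_a$ is an interval of length at most $\tau$.

**Lemma A.3.** *If $\Psi-1$ is an integral of monomials against a positive measure of mass at most $1$, then*
$$\Psi(N)=\int w^N\,\pi(dw)$$
*for a finite positive measure $\pi$. Each $w$ is either $1$ or of the form $1+\sum_a\pm\psi_a$, with the $\psi_a$ taken from one monomial.*

*Proof.* The function $\Psi$ is an average of the constant $1$ and functions $1+\sigma\prod_aN(\psi_a)$. For $p=0$, these are nonnegative constants.

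For $p\ge1$, choose uniform signs $\epsilon_a$ conditioned on $\prod_a\epsilon_a=\sigma$. Every proper nonempty subproduct has mean zero, so
$$1+\sigma\prod_aN(\psi_a)=\mathbb E\prod_a\big(1+\epsilon_aN(\psi_a)\big)=\mathbb E\Big(1+\sum_a\epsilon_a\psi_a\Big)^N.$$
The last equality holds because the carrying sets are disjoint and each contains at most one spike. ∎

Call $I_m=[m\tau,(m+1)\tau)$ a *slot* and $I_m\times\{j\}$ a *cell*. Fix a finite block of cells and $0<\eta\le1/2$. We say that $\Phi$ has *$\eta$-mass at most $K$* if it is an integral of monomials against a positive measure of mass at most $K$. In each monomial, the $\psi_a$ must be carried by distinct cells of the block and satisfy $|\psi_a|\le\eta$.

Within a cell, $N(\psi)N(\psi')=N(\psi\psi')$. Hence mass is submultiplicative as well as subadditive, and $e^\Phi-1$ has mass at most $e^K-1$. Lemma A.3 therefore gives
$$\eta\text{-mass of }\Phi\le\tfrac12\quad\Longrightarrow\quad e^{\Phi(N)}=\int w^N\pi(dw),\tag{5}$$
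where $|w-1|\le\eta$, and $w=1$ outside the block.

For real $a\in A$, writing $\vartheta=\arg\hat a(\omega)$, we have
$$a(t-s)=\int|\hat a(\omega)|\,\big[\cos(\omega t+\vartheta)\cos\omega s+\sin(\omega t+\vartheta)\sin\omega s\big]d\omega.$$
So, for distinct cells $B$ and $B'$,
$$\sum_{s\in N\cap B}\ \sum_{t\in N\cap B'}a(t-s)\quad\text{has }\eta\text{-mass at most }2\|a\|_A/\eta^2.\tag{6}$$

### A.3 From fields to backgrounds

A field changes only the factor $g^N$ in (4), whereas a background also changes the exponential. The next identity converts one into the other.

**Lemma A.4 (duality).** *Let $z\ge0$ be bounded with compact support. For an admissible configuration $U$, put*
$$g_U(x)=z(x)\prod_{u\in U}\kappa(x,u).$$
*Then $g_U\le Cz$, with $C$ depending only on $d$, $L/\tau$ and $\|h\|_\infty$, and*
$$z^NW_h(N)=\int p_{h,g_U}(N)\,z^UW_h(U)\,dU.$$

*Proof.* Only boundedly many factors in $g_U(x)$ differ from $1$, which gives the bound. For the identity, we may assume that $N$ is admissible. We have $g_U^N=z^NR_N^U$, since both sides contain each $\kappa(x,u)$ with $x\in N$ and $u\in U$ exactly once. By (4), the integrand is therefore $z^NW_h(N)$ times
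$$(zR_N)^U\,W_h(U)\exp\Big(-\int z(y)R_N(y)\prod_{u\in U}\kappa(y,u)\,dy\Big).$$
This is the likelihood of a process $U$ run backward in time, with intensity $z(y)R_N(y)\prod_u\kappa(y,u)$. That intensity is bounded and depends only on points of $U$ later than $y$. The displayed expression thus integrates to $1$. ∎

When $h=0$, no further randomization is needed.

**Lemma A.5.** *(a) For bounded, compactly supported $z\ge0$, the function $z^NW_0(N)$ is proportional to $p_{0,g}(N)$, where*
$$z_j(t)=g_j(t)\exp\int_t^{t+\tau}g_j.\tag{7}$$
*In particular, $ze^{-\tau\|z\|_\infty}\le g\le z$.*

*(b) If $g\le M$ has compact support and $\|\log w\|_\infty\le1$, then $w^Np_{0,g}(N)$ is proportional to $p_{0,ge^v}(N)$, where $\|v\|_\infty\le C\|\log w\|_\infty$. The constant depends only on $M$ and $\tau$.*

*Proof.* The neurons factor, so consider one. Refractory intervals are disjoint. Hence (4) reads $p_{0,g}(N)=e^{-\int g}z^NW_0(N)$ whenever (7) holds.

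Given $z$, let $\Xi(t)=\int_{N\subset[t,\infty)}z^NW_0(N)\,dN$. Decomposing at the first spike gives
$$\Xi(t)=1+\int_t^\infty z(s)\Xi(s+\tau)\,ds.$$
Thus $g(t)=-\Xi'(t)/\Xi(t)=z(t)\Xi(t+\tau)/\Xi(t)$ satisfies (7). Conversely, (7) forces $\Xi(t)=\exp\int_t^\infty g$, so this solution is unique. This proves (a).

For (b), define $z$ by (7). Let $g_\theta$ and $\Xi_\theta$ correspond to $zw^\theta$, for $0\le\theta\le1$. These backgrounds are uniformly bounded. Let $\mathbb E_t$ refer to the process with background $g_\theta$ started empty at $t$. Then $\partial_\theta\log\Xi_\theta(t)=\mathbb E_tN(\log w)$. Wherever $g(t)>0$, it follows that
$$\partial_\theta\log g_\theta(t)=\log w(t)+\mathbb E_{t+\tau}N(\log w)-\mathbb E_tN(\log w).$$
On common Poisson points, the two processes agree after the first gap of length $\tau$ following $t+\tau$. The expected number of points between $t$ and that gap is bounded. The right side is therefore at most $C\|\log w\|_\infty$ in absolute value. Integrate over $\theta$. ∎

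## B Proofs

### B.1 Proof of Theorem 1

**Sufficiency.** First let $g\le M$ be deterministic and supported in finitely many slots. Choose real $a_{ij}\in A$ representing $k_{ij}-k'_{ij}$, and put $q=\lceil L/\tau\rceil$. By (4), for almost every $N$,
$$p_{h,g}(N)=g^NW_{h'}(N)\prod_me^{\Phi_m(N)},$$
where the product runs over those slots and
$$\Phi_m(N)=\sum a_{ij}(t-s)-\int_{I_m\times\{1,\dots,d\}}gR_N.$$
The sum is over unordered pairs of spikes $(s,i),(t,j)$ in slots $m-q,\dots,m$ whose later member lies in slot $m$. Here $R_N$ is formed from $h$.

Take $\eta=1/2$. The pair sum has bounded mass by (6). For $y$ in slot $m$,
$$R_N(y)=\prod_B\Big[1+N\big((\kappa(\cdot,y)-1)\mathbf 1_B\big)\Big],$$
where $B$ runs over the $d(q+1)$ cells of the block. This has mass at most $(1+2e^{\|h\|_\infty})^{d(q+1)}$. Hence $\Phi_m$ has mass at most an integer $K$ that does not depend on $m$, on $g$ or on its support.

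Write $e^{\Phi_m}=(e^{\Phi_m/(2K)})^{2K}$ and apply (5) to every factor, using product measure. Each cell is involved in at most $K'=2K(q+1)$ factors. We obtain
$$p_{h,g}(N)=\int z^NW_{h'}(N)\,\pi(dz),\qquad 2^{-K'}g\le z\le2^{K'}g.$$

Apply Lemma A.4 with $h'$. It expresses $p_{h,g}$ as a positive mixture of densities $p_{h',g'}$ with $g'\le M'$, where $M'$ does not depend on the support of $g$. Integrating over $N$ shows that the mixing measure is a probability. If $h'=0$, use Lemma A.5(a) instead, which also gives $g'\ge cg$.

For a general $g$ with $1/M\le g\le M$, apply this to $g\mathbf 1_{[-n\tau,n\tau)}$. By Lemma A.1, the truncated laws converge to $P_{h,g}$ on local events. Parts (a), (b) and (c) of Lemma A.2 then give, in turn, the whole line, random backgrounds and stationarity.

**Necessity.** Suppose $P_{h,\Pi}=P_{h',\Pi'}$. Fix $i,j$ and put $\ell=L+2$. Consider the event that $[-L,0)$ is silent and that $[0,\ell]$ contains exactly the spikes $x=(s,i)$ and $x'=(t,j)$. For $t-s\in D_{ij}$, its density is $e^{k_{ij}(t-s)}V(s,t)$, where
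$$V(s,t)=\int Q(g)\,g_i(s)g_j(t)\exp\Big(-\int_{[0,\ell]\times\{1,\dots,d\}}g(y)\kappa(x,y)\kappa(x',y)\,dy\Big)\Pi(dg).$$
Here $Q(g)\ge c$ is the probability of the silence. We use this formula on all of $[0,\ell]^2$, and set $V=0$ elsewhere.

Expand the exponential. Its $n$th term is an integral of products $\alpha(s)\beta(t)$, and the corresponding integral of $\|\alpha\|_2\|\beta\|_2$ is at most $C^{n+1}/n!$. By (W2),
$$v(u)=\int V(s,s+u)\,ds$$
agrees almost everywhere with an element of $A$. We use this continuous version. Since $g\ge1/M$, we have $v\ge c$ on $[-L-1,L+1]$.

The same construction for $(h',\Pi')$ gives $v'\in A$. Equality of laws implies
$$e^{k_{ij}}v=e^{k'_{ij}}v'\quad\text{almost everywhere on }D_{ij}.$$
By continuity, $v'\ge c$ on the compact set $\overline{D_{ij}}\cap[-L-1,L+1]$. By (W3), $k_{ij}-k'_{ij}=\log v'-\log v$ agrees almost everywhere on that set with an element of $A$. Multiply this element by a smooth cutoff equal to $1$ on $[-L,L]$ and supported in $[-L-1,L+1]$. The product represents $k_{ij}-k'_{ij}$ on all of $D_{ij}$. ∎

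### B.2 Proof of Theorem 2: lower bound

Write $\rho=\rho_{T,r}(h)$. We may assume that $h\ne0$ in $L^2$ and that $\rho$ is smaller than a suitable constant. Choose a real $a$ that attains the infimum within a factor $2$, and put $k=\chi a$. Since $\chi h=h$,
$$\varepsilon:=\|k\|_A\le C\rho r^2,\qquad\|h-k\|_2\le2\rho/\sqrt T.$$
Let $g=\nu\mathbf 1_{[0,T]}$. Let $P^*$, with density $p^*$, be the model with background $g$, memory $2L$, no self-impact, and cross-impacts
$$h^*_{1\to2}(u)=k(u),\qquad h^*_{2\to1}(u)=k(-u)\qquad(u>0).$$

**Step 1: $P^*$ is a mixture of null laws.** We have $p^*=p_{0,g}\prod_me^{\Phi_m}$. Here $\Phi_m$ consists of boundedly many pair terms (6) with $a=k$, minus
$$\sum_j\int_{I_m}g_j(t)\,\big(1-N_j[t-\tau,t)\big)\Big(\prod_{s\in N_{3-j}}e^{h^*_{3-j\to j}(t-s)}-1\Big)dt.$$
Let $\eta=c_1r$, with $c_1$ a small constant. For small $\rho$ we have $\varepsilon\le\eta$. The first parenthesis involves at most two cells and has mass at most $1+2/\eta$. The second has mass at most $(1+2\varepsilon/\eta)^C-1\le C\varepsilon/\eta$.

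Thus $\Phi_m$ has mass at most $C\varepsilon/\eta^2\le C\rho/c_1^2$, which is at most $1/2$ for small $\rho$. By (5),
$$p^*(N)=\int w^Np_{0,g}(N)\,\pi(dw),\qquad\|\log w\|_\infty\le C\eta.$$
For small enough $c_1$, Lemma A.5(b) shows that $P^*$ is a mixture of uncoupled laws whose backgrounds satisfy (2).

**Step 2: $P^*$ is close to $P_{h,g}$.** The two intensities vanish together, and are otherwise bounded above and below. Their log ratio at time $t$ is a sum of boundedly many terms $(h-k)(\pm(t-s))$ over earlier spikes $s$. The expected number of spikes is at most $CT$, so
$$\mathrm{KL}(P_{h,g}\|P^*)=\mathbb E\int\Big(\lambda\log\frac\lambda{\lambda^*}-\lambda+\lambda^*\Big)\le CT\|h-k\|_2^2\le C\rho^2.$$
By Step 1 and Pinsker's inequality, $\mathcal R\ge1-\mathrm{TV}(P_{h,g},P^*)\ge1-C\rho$. ∎

### B.3 Proof of Theorem 2: upper bound

We may assume $\rho\ge C_0$, where the large constant $C_0$ is chosen at the end. Since $\rho\le H\sqrt{LT}$, this ensures $T\ge\max(1,12L)$. Until the final step, $c$ and $C$ do not depend on $C_0$.

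**Step 1: the mean.** Write $x=(s,1)$, and let $Q(s)$ be the probability of silence on $[s-3L,s-2L)$. By (4), isolated pairs at $(s,t)$ have mean density
$$\alpha(s)\,\beta(t)\,\big(1+\Delta(t-s)\big)\,e^{\Gamma(s,t)},$$
where
$$\alpha(s)=Q(s)g_1(s)\exp\Big(-\int_{[s-2L,s+3L]\times\{1,2\}}g(y)\kappa(x,y)\,dy\Big),$$
$$\beta(t)=g_2(t)\exp\int_t^{t+\tau}g_2,\qquad\Gamma(s,t)=\int_t^{t+\tau}(g_2(v)-\nu_2)(e^{h(v-s)}-1)\,dv.$$
Let $\bar\alpha,\bar\beta\in[c,C]$ be the corresponding constants for the stationary process with background $\nu$. By Lemma A.1, for $s\in S$ and $t\in[L,T-L]$,
$$|\alpha(s)-\bar\alpha|\le C(r+e^{-cs}),\qquad|\beta(t)-\bar\beta|\le Cr.$$

For $|u|\le2L$, the average of $\alpha(s)\beta(s+u)e^{\Gamma(s,s+u)}$ over $s\in S$ is the sum of the averages of four terms.

1. The term $\bar\beta\alpha(s)+\bar\alpha(\beta(s)-\bar\beta)$ averages to a constant $c_g$. We have $c_g\ge c$ for small $r$.
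2. The term $(\alpha(s)-\bar\alpha)(\beta(s+u)-\bar\beta)$ averages to a function with $A$-norm at most $C(r^2+r/\sqrt T)$, by (W2).
3. The term $\bar\alpha(\beta(s+u)-\beta(s))$ averages to a function that vanishes at $0$ and has Lipschitz constant $Cr/T$. By (W1), it extends with $A$-norm at most $Cr/T$.
4. The term $\alpha(s)\beta(s+u)(e^{\Gamma(s,s+u)}-1)$ averages to a function that extends with $A$-norm at most $Cr\|h\|_2$.

To verify item 4, split $S$ into $O(T)$ intervals of length at most $1$. On each one, $s$, $t$ and $v$ range over intervals of bounded length. For $n\ge1$, $\Gamma^n$ is an integral, of total weight at most $(Cr)^n$, of the products
$$\prod_{a=1}^n(e^{h(v_a-s)}-1)\cdot\prod_{a=1}^n\mathbf 1_{[v_a-\tau,v_a]}(t).$$
The two factors have $L^2$ norms at most $C^n\|h\|_2$ and $C$. Multiply them by the bounded functions $\alpha$ and $\beta$, apply (W2), and sum the exponential series.

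We conclude that
$$\mathbb EZ=\big\langle\varphi,(1+\Delta)(c_g+e)\big\rangle,\qquad\|e\|_A\le C\big(r^2+r/\sqrt T+r\|h\|_2\big).\tag{8}$$
Under the null, (8) holds for the same $\varphi$, with $h$ and $\Delta$ replaced by $0$.

**Step 2: the variance.** Let $Y_m$ be the sum of $\varphi(u)$ over isolated pairs with $s\in[mL,(m+1)L)$. There is at most one such pair. Its density, conditional on the past before $(m-3)L$, is bounded. The conditional second moment of $Y_m$ is therefore at most $C\|\varphi\|_2^2$.

For $n>m+8$, define $Y_n^*$ from the process restarted empty at time $(m+5)L$ on the same Poisson points. It is independent of $Y_m$. It equals $Y_n$ if a gap occurs between $(m+5)L$ and $(n-3)L$. The conditional bound gives
$$\mathbb E(Y_n-Y_n^*)^2\le Ce^{-c(n-m)}\|\varphi\|_2^2.$$
By Cauchy–Schwarz, the covariances decay geometrically. Under either hypothesis,
$$\operatorname{Var}Z\le C\|\varphi\|_2^2/T.\tag{9}$$

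**Step 3: the signal.** Put
$$T'=T(C_0/\rho)^2\le T,\qquad\rho'=\rho_{T',r},\qquad\delta=\max(r^2,T'^{-1/2}).$$
Then $\rho'(h)\ge\sqrt{T'/T}\,\rho=C_0$. By (W1), $\rho'$ is a seminorm satisfying $\rho'(ab)\le\|a\|_A\rho'(b)$. For $b$ supported in $[-2L,2L]$,
$$c\|b\|_2\le\delta\rho'(b)\le C\|b\|_A.\tag{10}$$
The left inequality follows from $\|b\|_2\le C\|a\|_A+\|b-a\|_2$. The right one follows by taking $a=b$ or $a=0$ in the definition of $\rho'$.

Let $D=\rho'(\Delta)$ and $\tilde h=h+\gamma$. Both $\tilde h$ and $\Delta$ are bounded and supported in $[-L,L]$. For $u>0$,
$$|h(u)|\le|\tilde h(u)|+C\int_u^L|h|.$$
Gronwall's inequality gives $\|h\|_1\le C\|\tilde h\|_1$, and hence
$$\|h\|_2\le C\|\tilde h\|_2\le C\|\Delta\|_2\le C\delta D.\tag{11}$$
By (W1), $\|\gamma\|_A\le C\|h\|_2$. So (10) and (11) give $\rho'(\gamma)\le CD$.

Suppose $D\le r^{-2}/4$, and choose a real $a$ that attains $\rho'(\Delta)$ within a factor $2$. Then $\|a\|_A\le1/2$, so
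$$\|\log(1+a)\|_A\le2\|a\|_A,\qquad|\tilde h-\log(1+a)|\le C|\Delta-a|.$$
This gives $\rho'(\tilde h)\le CD$, and therefore $\rho'(h)\le CD$. In every case, provided $r_0^{-2}\ge C_0$,
$$D\ge c\min\big(\rho'(h),r^{-2}\big)\ge cC_0.\tag{12}$$

**Step 4: the weight.** The function $\hat\Delta$ is analytic and not identically zero, so it is nonzero almost everywhere. As $\xi$ increases from $0$ to $\infty$ in (3), $\|\varphi_0\|_2$ therefore decreases continuously from $\infty$ to $0$. Choose $\xi$ so that $\|\varphi_0\|_2=\sqrt{T'}$.

By Plancherel's identity,
$$|\langle\varphi_0,b\rangle|\le r^{-2}\|a\|_A+\sqrt{T'}\|b-a\|_2.$$
Equality holds for $b=\Delta$ and $\hat a=\hat\Delta\,(1-\xi/|\hat\Delta|)_+$. Hence
$$|\langle\varphi_0,b\rangle|\le\rho'(b),\qquad\langle\varphi_0,\Delta\rangle=D.$$
In particular, $|\langle\varphi_0,\chi\rangle|\le C/\delta$ by (10). The definition of $\varphi$ now gives
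$$\int\varphi=0,\qquad\|\varphi\|_2\le C\sqrt{T'},\qquad\langle\varphi,\Delta\rangle=D,$$
and, for real $e\in A$,
$$|\langle\varphi,e\rangle|\le C\|e\|_A/\delta,\qquad|\langle\varphi,\Delta e\rangle|\le D\|e\|_A.$$

**Step 5: the errors.** Under the null, (8) gives $\|e\|_A\le C\delta$, so $|\mathbb EZ|\le C$. Under the alternative, (8) and (11) give both $\|e\|_A\le Cr$ and $\|e\|_A\le C\delta(1+rD)$. Therefore
$$\mathbb EZ\ge c_*D-C-CrD$$
for a constant $c_*>0$.

Choose $C_0$ large and then $r_0$ small. By (12), the mean is at most $c_*D/4$ under the null and at least $3c_*D/4$ under the alternative. Reject when $Z>c_*D/2$. By (9) and Chebyshev's inequality, each error probability is at most
$$\frac{CT'}{TD^2}\le\frac C{\rho^2},$$
uniformly over the backgrounds. ∎

### B.4 Proof of Theorem 3

By Lemma A.2(b,c), it suffices to treat deterministic $f$, with uniform constants. Let $\chi_m$ be a nonnegative smooth partition of unity formed by the translates, by $m\tau/4$, of one function supported in $[-\tau/4,\tau/4]$.

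Multiply the intensity by $\zeta_n=\sum_{|m|\le n}\chi_m$. The gap argument of Lemma A.1 shows that these truncated laws converge to the original law on local events.

Write $v_N(y)$ for the argument of $F$ at $y=(t,j)$. The truncated density is $\zeta_n^NW_0(N)$ times a finite product of factors $e^\Phi$. Each $\Phi$ has one of the forms
$$\sum_{y\in N}\chi_m(t)\log F(v_N(y)),\qquad-\int\chi_m(t)\big(1-N_j[t-\tau,t)\big)F(v_N(y))\,dy,$$
and each form occurs at most once for each $m$.

Use these formulas to define $\Phi$ on all finite tuples of spikes, admissible or not. For each number of spikes, $\Phi$ is smooth in their times, with derivative bounds that are uniform in $m$. In the second formula, this holds because a spike at $s$ contributes an integral of a smooth function over $[s,s+\tau]$. Also, deleting a spike outside $J_m=\operatorname{supp}\chi_m+[-L,0]$ does not change $\Phi$.

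For a large integer $K$, put $\Theta=e^{\Phi/K}-1$. Möbius inversion gives
$$\Theta(N)=\sum_{U\subseteq N}V(U),\qquad V(U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\Theta(U').$$
The term $V(U)$ vanishes unless all spikes of $U$ lie in $J_m$. On admissible configurations, only sizes $p=|U|\le p_0$ occur, for a constant $p_0$.

Fix $p$ and the neuron labels. Then $V$ is a smooth function supported in $J_m^p$, and each of its derivatives is $O(1/K)$. Consequently
$$\int|\hat V(\omega)|\,(1+|\omega|)^{bp}\,d\omega=O(1/K).$$

Insert the partition of unity in each variable and apply Fourier inversion. If two bumps for the same neuron have intersecting supports, their union has length at most $\tau$. It cannot contain two distinct spikes, so that term is zero. In each remaining term, the sum over distinct spikes factors as
$$\prod_{a=1}^pN_{j_a}\big(\chi_{m_a}e^{i\omega_a\cdot}\big).$$
Expand into sines and cosines, and divide each factor by $C(1+|\omega|)^b$. This represents $\Theta$ as an integral of monomials of total mass $O(1/K)$. Their functions $\psi_a$ are supported within distance $\tau$ of $J_m$, and are bounded by $1/2$ together with their first $b$ derivatives.

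Fix $K$ so that the mass is at most $1$. Apply Lemma A.3 to each of the $K$ factors of every $e^\Phi$. The truncated density becomes a positive mixture of functions $z^NW_0(N)$ with $z=\zeta_n\prod w$. At any time, only boundedly many factors $w$ differ from $1$. Hence $\log z$ and its first $b$ derivatives are uniformly bounded in the interior of $\{\zeta_n=1\}$.

Lemma A.5(a) converts each $z$ into a bounded background satisfying
$$\log g_j(t)=\log z_j(t)-\int_t^{t+\tau}g_j.$$
Differentiating repeatedly bounds $\log g$ and its first $b$ derivatives at distance more than $(b+1)\tau$ from the ends of $\{\zeta_n=1\}$. These bounds do not depend on $n$. Lemma A.2(a) completes the proof. ∎
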